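# The Sample Complexity of Zero Constraint Violation at Every History

Claude

*Autonomous unpublished manuscript*

## Abstract

A constrained Markov decision process (CMDP) limits expected cost only at the start of the process, so a feasible policy may become unsafe later. We study how many generative-model samples are needed to learn an $\epsilon$-optimal policy whose $d$ constraints hold *exactly, after every history*. Write $H=1/(1-\gamma)$, let $\zeta$ be the Slater constant, and take $\epsilon\le1$. For one constraint, we give a polynomial-time algorithm that uses $\tilde O(SAH^5/(\zeta^2\epsilon^2))$ samples. This is already the minimax rate for a constraint imposed only at the start. For several constraints, we find a phase transition in $\chi=(\kappa/\zeta)(\gamma+\dots+\gamma^{d-1})$, where $\kappa$ bounds how much any cost can rise when an optimal policy is abandoned for a safe one. The sample complexity grows as $\epsilon^{-2}$ if $\chi<1$ and as $\epsilon^{-4}$ if $\chi=1$. If $\chi>1$, no algorithm succeeds. For $\chi\le1$, our upper and lower bounds match in all parameters, up to a logarithm and the maximum number of successor states. In particular, two constraints can make the problem unlearnable under Slater's condition, although it stays easy when small violations are allowed.

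## 1 Introduction

CMDPs [1] are the standard model of reinforcement learning under safety requirements. Vaswani, Yang and Szepesvári [18] determined their sample complexity with a generative model, for one constraint, $S$ states and $A$ actions. It is $\tilde\Theta(SAH^3/\epsilon^2)$ if the constraint may be violated by $\epsilon$, and $\tilde\Theta(SAH^5/(\zeta^2\epsilon^2))$ if it must hold exactly. Guarantees of exact feasibility have since been proved for several constraints [4], online interaction [11], linear models [12], average reward [19] and factored models [13]. In each case, Slater's condition gives an $\epsilon^{-2}$ rate.

All these results constrain an expectation taken at time zero. A feasible policy may therefore be very unsafe on some branches, provided that other branches compensate, and an agent that re-plans midway will reject its own plan [9]. The natural remedy is to require the expected future cost to be within budget after *every* history. Such constraints are classical in contract theory [7, 14, 17]. They have been studied algorithmically as participation constraints [20] and, by Gan and Mandal [6], as subprocess constraints. The latter show that optimal policies can need memory, and they work with approximate feasibility. Learning results for related incentive constraints also allow violations [3, 5]. To our knowledge, the statistical cost of exact feasibility at every history was unknown.

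The usual argument does not extend to this setting. It creates room for estimation error by mixing the optimal policy with a safe policy at time zero. That creates no room at histories which only the optimal policy reaches. The mixing has to be repeated later, and later changes can break earlier constraints. We determine exactly when this feedback is stable.

**Upper-bound for one constraint.** In Section 4, we obtain exact feasibility at every history with $\tilde O(SAH^5/(\zeta^2\epsilon^2))$ samples. Ordinary CMDPs are a special case. For $\epsilon\le1$, this strengthens the strict-feasibility theorem of [18] at no cost in the rate.

**Upper-bound for several constraints.** In Section 5, we show that a tightened empirical model suffices whenever $\chi\le1$.

**Lower-bound and impossibility.** In Section 7, we prove matching lower bounds for $\chi\le1$, and impossibility for $\chi>1$. For small $\epsilon$, the results are as follows.

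| Constraints at every history | Sample complexity |
|---|---|
| $d=1$ | $SAH^5/(\zeta^2\epsilon^2)$ |
| $d\ge2$, $\chi<1$ | $SAH^5\min\{d,H\}^2/((1-\chi)^2\zeta^2\epsilon^2)$ |
| $d\ge2$, $\chi=1$ | $SAH^9/(\zeta^2\epsilon^4)$ |
| $d\ge2$, $\chi>1$ | not learnable |

Logarithms are omitted. In the two middle rows, the upper bound has an extra factor $\Gamma\le S$, the maximum number of successors of a state-action pair. The lower bounds use $\Gamma=2$.

**Overview of techniques.** For one constraint, we let the Lagrange multiplier rise along the trajectory, as in recursive contracts [7, 14]. Each state has its own threshold multiplier, so a net over multipliers as in [18] would cost a factor $S$. We avoid this by first learning actions that are good against *every* rising multiplier, and then calibrating the multiplier on fresh data. For several constraints, we control the feedback between repairs with an ordered weighted norm. The lower bound realizes the worst case of this norm, through an unravelling like that of the centipede game [15].

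## 2 Problem Formulation

An instance is $M=\langle\mathcal S,\mathcal A,P,r,(c_i,b_i)_{i=1}^d,\rho,\gamma\rangle$. The reward $r$ and costs $c_i$ map $\mathcal S\times\mathcal A$ to $[0,1]$, the budgets $b_i$ map $\mathcal S$ to $[0,2H]$, and $\rho$ is the initial distribution. We take $\gamma\in[1/2,1)$ and write
$$H_d=1+\gamma+\dots+\gamma^{d-1}=H(1-\gamma^d)=\Theta(\min\{d,H\}).$$
Only $P$ is unknown. A query to the generative model returns an independent sample from $P(\cdot|s,a)$. We write $P_{s,a}f$ and $\sigma_{s,a}(f)$ for the mean and standard deviation of $f$ under this distribution.

A history is any sequence $h=(s_0,a_0,\dots,s_t)$, and $s_h$ is its last state. A policy maps histories to distributions over actions. For a payoff $g$, let $V_g^\pi(h)=\mathbb E\sum_{k\ge0}\gamma^kg(s_{t+k},a_{t+k})$, where the process continues from $h$ under $\pi$. A policy has **margin** $\Delta$ if
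$$V_{c_i}^\pi(h)\le b_i(s_h)-\Delta\qquad\text{for all }i\text{ and all }h.$$
It is *feasible* if it has margin $0$. Let $V^*$ be the maximum of $V_r^\pi(\rho)$ over feasible policies.

A budget of $2H$ is vacuous. The model of [18] is recovered, up to a factor $\gamma$, by adding a dummy initial state, making all other budgets vacuous, and replacing the constraint reward $c$ by the cost $1-c$.

**Slater constant and conflict.** We assume that some policy $\pi^\circ$ has margin $\zeta\in(0,H]$. The learner knows $\zeta$ but need not know $\pi^\circ$. The instance has *conflict* at most $\kappa\ge0$ if $\pi^\circ$ and an optimal policy $\pi^*$ can be chosen so that
$$V_{c_i}^{\pi^\circ}(s_h)-V_{c_i}^{\pi^*}(h)\le\kappa\qquad\text{for all }i,h.$$
Thus, falling back on $\pi^\circ$ raises no cost by more than $\kappa$. The value $\kappa=H$ is always valid, and $\kappa=0$ is valid if one policy minimizes all the costs. Let $\mathfrak M(\zeta,\kappa,\Gamma)$ be the class of such instances with at most $\Gamma$ successors per state-action pair. Define
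$$\chi=\frac\kappa\zeta(H_d-1),\qquad \Delta_\epsilon=\frac{\zeta\epsilon}{H}\left(\frac{1-\chi}{H_d}+\frac{\epsilon}{H^2}\right).$$

**Strict feasibility.** A learner is $(\epsilon,\delta)$*-sound* on a class if, on every instance in it, it halts almost surely and with probability at least $1-\delta$ returns a feasible $\hat\pi$ with $V_r^{\hat\pi}(\rho)\ge V^*-\epsilon$.

**Relaxed feasibility.** Here margin $-\epsilon$ is accepted in place of margin $0$.

We sometimes describe a policy using private random memory. Averaging over the posterior of the memory given $h$, which does not involve $P$, gives an ordinary policy. After an action of probability zero, this policy restarts. A margin that holds for every memory state is preserved by the averaging.

## 3 Methodology

Let $W=(W_j)$ be a finite family of functions $\mathcal S\to[0,B]$. An array $X$ is $(\alpha,B)$*-accurate for* $W$ if
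$$|X_j(s,a)-P_{s,a}W_j|\le\alpha\big(\sigma_{s,a}(W_j)+B/\sqrt H\big)\qquad\text{for all }j,s,a.\tag{1}$$
Lemma 5 below finds such an array even when $W$ is itself a $\gamma$-Lipschitz function of $X$.

For one constraint, drop the index $i$ and set
$$\Lambda=\frac{4H}\zeta,\quad B=(1+\Lambda)H,\quad \Delta=\frac{\epsilon}{8\Lambda},\quad J=\Big\lceil\frac{4\Lambda H^2}\epsilon\Big\rceil,\quad\alpha=\frac{\Delta}{5H^{3/2}}.\tag{2}$$
Put $b'=b-\Delta$, which is nonnegative because $b\ge\zeta$. Each *level* $j\in\{0,\dots,J\}$ has multiplier $\lambda_j=j\Lambda/J$ and payoff $g_j=r+\Lambda-\lambda_jc\in[0,1+\Lambda]$.

**Algorithm 1 (one constraint).**

1. *Learn the actions.* Use Lemma 5 to find $X$ that is $(\alpha,B)$-accurate for $W$, where
$$G_j(s)=\max_a\{g_j(s,a)+\gamma X_j(s,a)\},\qquad W_j(s)=\min_{k\ge j}\{G_k(s)+(\lambda_k-\lambda_j)b'(s)\}.$$
Let $\pi_j(s)$ attain the maximum.
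2. *Calibrate the costs.* With fresh samples, find $X'$ that is $(\alpha,H)$-accurate for $C$, where
$$Q_j(s)=c(s,\pi_j(s))+\gamma X'_j(s,\pi_j(s)),\qquad C_j=\min\{Q_j,b'\}\ \ (j<J),\qquad C_J=Q_J.$$
3. *Output* the following policy, started at level $0$. On reaching $s$ at level $j$, keep $j'=j$ if $j=J$ or $Q_j(s)\le b'(s)$. Otherwise take the least $k>j$ with $Q_k(s)\le b'(s)$, and draw $j'\in\{k-1,k\}$ so that $\mathbb E\,Q_{j'}(s)=b'(s)$. Play $\pi_{j'}(s)$ and continue at level $j'$.

We will show that $k$ exists whenever both arrays are accurate.

**Algorithm 2 (several constraints, tolerance $\Delta$).** Draw $N$ samples per state-action pair and form the empirical model. Return any policy with empirical margin $\Delta/4$ whose empirical reward is at most $\Delta/4$ below the best attainable with empirical margin $\Delta/2$.

For Algorithm 2 we count samples only, and make no claim about running time. If a required object does not exist, either algorithm returns an arbitrary policy.

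## 4 Upper-bound for One Constraint

**Theorem 1.** *Let $d=1$ and $\epsilon\in(0,1]$. Algorithm 1 is $(\epsilon,\delta)$-sound on all instances with Slater constant $\zeta$. It uses*
$$\tilde O\left(\frac{SAH^5\log(1/\delta)}{\zeta^2\epsilon^2}\right)$$
*non-adaptive samples, and time polynomial in $S,A,H,1/\zeta,1/\epsilon,\log(1/\delta)$.*

*Proof sketch.* Weak duality shows that $W_0-\Lambda H$ nearly dominates the optimal reward. Because $W_j$ is a minimum over all higher levels, it remains a valid lower estimate of the Lagrangian under whatever level changes Step 3 makes. Step 3 raises the level only when the estimated constraint binds, so the multiplier terms cancel and leave the reward. Finally, $C_j\le b'$ tracks the true cost within $\Delta$ from every state and level. Appendix A gives the proof. ∎

## 5 Upper-bound for Several Constraints

**Theorem 2.** *Let $\chi\le1$ and $\epsilon\in(0,1]$. For a suitable $\Delta=\Theta(\Delta_\epsilon)$, Algorithm 2 is $(\epsilon,\delta)$-sound on $\mathfrak M(\zeta,\kappa,\Gamma)$ with*
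$$O\left(\frac{\Gamma SAH^3\log(2\Gamma SA/\delta)}{\Delta_\epsilon^2}\right)$$
*samples.*

The main step bounds the reward that must be given up to obtain a margin.

**Lemma 3 (Cost of a margin).** *Let $\chi\le1$ and $0<q\le H^{-2}$. Some policy has reward at least $V^*-21qH^2$ and margin*
$$\Delta=\frac{\zeta qH}{4}\left(\frac{1-\chi}{H_d}+q\right).\tag{3}$$

*Proof sketch.* Follow $\pi^*$, and at each history switch to $\pi^\circ$ with just enough probability to secure the margin. Switching with probability $p$ relieves a binding constraint by $p\zeta$, but may add $p\kappa$ to every other cost. If another constraint binds $k$ steps earlier, it needs a switching probability of about $\gamma^kp\kappa/\zeta$ there. In the worst case, the other constraints bind $1,\dots,d-1$ steps earlier, and these probabilities sum to $\chi p$. Appendix B gives a potential showing that no stochastic or irregular pattern is worse. At $\chi=1$, only a second-order contraction remains, and it produces the $q^2$ term. ∎

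Relaxed feasibility has no such transition. Use Lemma 6 below with accuracy $\epsilon/4$, and solve the empirical problem with budgets $b_i+\epsilon/4$. The policy $\pi^*$ remains feasible there, so the solution loses at most $\epsilon/2$ in reward and in every constraint. Hence $\tilde O(\Gamma SAH^3/\epsilon^2)$ samples suffice on every feasible instance.

## 6 Bounding the Concentration Terms

The next three lemmas are proved in Appendix C. The first adapts the total-variance argument of [2] to processes with memory. Consider any process $(s_t,a_t)$ driven by $P$, and let $\mathcal F_t$ contain everything up to the arrival at $s_t$.

**Lemma 4.** *Let $\alpha\le H^{-1/2}$ and $Y_0\in[0,B]$. Let $Y_{t+1}=f_t(s_{t+1})$, where $f_t:\mathcal S\to[0,B]$ is determined before $s_{t+1}$ is drawn. Put $e_t=\gamma\alpha(\sigma_{s_t,a_t}(f_t)+B/\sqrt H)$. Suppose that*
$$Y_t\le\mathbb E[z_t+e_t+\gamma Y_{t+1}\mid\mathcal F_t]$$
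*for some $z_t\ge0$ with $\mathbb E\sum_t\gamma^tz_t\le3B$. Then $\mathbb E\sum_t\gamma^te_t\le5\alpha\sqrt HB$.*

The second lemma lets all levels share their samples. It uses variance reduction [16], in the recursive form of [10].

**Lemma 5.** *Let $\alpha\le H^{-3/2}$. Let $F$ be a known map from $[0,B]$-valued arrays $(X_j(s,a))_{j\le J}$ to $[0,B]$-valued families $(W_j(s))_{j\le J}$ that is $\gamma$-Lipschitz in the supremum norm. With $\tilde O(\alpha^{-2}\log(SAJ/\delta))$ samples per pair, one can compute an $X$ that is $(\alpha,B)$-accurate for $F(X)$ with probability at least $1-\delta$.*

The third is a history-dependent version of the uniform bounds used for CMDPs in [8]. Hats denote values in the empirical model.

**Lemma 6.** *Let $\eta\in(0,H]$. With $N=O(\Gamma H^3\eta^{-2}\log(2\Gamma SA/\delta))$ samples per pair, with probability at least $1-\delta$, we have $|\hat V_g^\pi(h)-V_g^\pi(h)|\le\eta$ for all policies $\pi$, histories $h$ and payoffs $g:\mathcal S\times\mathcal A\to[0,1]$.*

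## 7 Lower-bound under Strict Feasibility

In the hard instance, the constraints bind in rotation around a ring. Exiting the ring helps the constraint that currently binds and hurts all the others. Each position has one unknown best action, and the other actions are slightly more costly. A policy that plays them must sometimes exit, which forces exits at earlier times.

**Theorem 7.** *Let $S\ge4d$, $A\ge3$, $0<\zeta\le H/4$ and $0\le\kappa\le H/4$. There is an absolute constant $c_0>0$ for which the following hold on $\mathfrak M(\zeta,\kappa,2)$.*

*(a) If $\chi\le1$ and $\epsilon\le c_0H$, every $(\epsilon,1/8)$-sound learner uses $\Omega(SAH^3/\Delta_\epsilon^2)$ samples in expectation on some instance.*

*(b) If $\chi>1$ and $\epsilon\le\frac H{96}\min\{1,\chi-1\}$, no learner is $(\epsilon,1/8)$-sound.*

The proof is in Appendix D. It allows adaptive queries, data-dependent stopping, a known safe policy, and output policies that keep learning after deployment. It uses feasibility only at histories of positive probability.

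For example, take $d=2$, $\zeta=H/16$ and $\kappa=H/4$. Then $\chi\ge2$. With eight states and three actions, no learner can guarantee both feasibility and accuracy $H/96$.

## 8 Discussion

One constraint can be enforced at every history for the sample cost of enforcing it at the start. With more constraints, Slater's condition no longer ensures learnability, and the worst-case boundary is exactly $\chi=1$. Beyond it, Algorithm 2 with $\Delta\le\zeta$ still returns a feasible policy that competes with all policies of margin $\Delta$. What fails is that these policies need not approach $V^*$ as $\Delta\to0$.

Two gaps remain. We do not know whether the factor $\Gamma$ in Theorem 2 can be removed for fixed $d\ge2$. Also, our strict-feasibility upper bounds assume $\epsilon\le1$, whereas [18] covers $\epsilon\le H$ for a constraint at the start.

# Supplementary Material

## A Proof of Theorem 1

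The maps $X\mapsto W$ and $X'\mapsto C$ are $\gamma$-Lipschitz and preserve the ranges $[0,B]$ and $[0,H]$, respectively. Also $\alpha\le H^{-3/2}$. Two applications of Lemma 5 therefore give accurate arrays with probability $1-\delta$, within the stated sample and time bounds. Work on this event.

Along a process with levels $j_t$, let $e_t^W$ and $e_t^C$ be the terms $e_t$ of Lemma 4 for $f_t=W_{j_t}$ and $f_t=C_{j_t}$. Whenever that lemma applies, (2) gives
$$\mathbb E\sum_t\gamma^te_t^W\le(1+\Lambda)\Delta\le\epsilon/4,\qquad\mathbb E\sum_t\gamma^te_t^C\le\Delta.\tag{4}$$

**Step 1: a lower bound on $W$.** Run any policy $\pi$ from $s$. Put $j_{-1}=j$, and let $j_t$ attain the minimum defining $W_{j_{t-1}}(s_t)$. Then $j_t$ is a function of the history $h_t$. With $\nu_t=\lambda_{j_t}-\lambda_{j_{t-1}}\ge0$, accuracy gives
$$W_{j_{t-1}}(s_t)\ge\nu_tb'(s_t)+\mathbb E\big[g_{j_t}(s_t,a_t)-e_t^W+\gamma W_{j_t}(s_{t+1})\mid\mathcal F_t\big].$$
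The payoffs here are nonnegative, so Lemma 4 applies to $B-W$ with $z_t=(1-\gamma)B$. Sum with weights $\gamma^t$ and substitute $\lambda_{j_t}=\lambda_j+\sum_{k\le t}\nu_k$ to get
$$W_j(s)\ge\Lambda H+V_r^\pi(s)-\lambda_jV_c^\pi(s)+\mathbb E\sum_t\gamma^t\nu_t\big(b'(s_t)-V_c^\pi(h_t)\big)-\epsilon/4.$$
For $\pi=\pi^*$, the sum is at least $-\Lambda\Delta=-\epsilon/8$. For $j=J$, it vanishes. The choices $(\pi^*,0)$ and $(\pi^\circ,J)$ therefore give
$$W_0(s)\ge\Lambda H+V_r^{\pi^*}(s)-\tfrac38\epsilon,\qquad W_J(s)\ge\Lambda H-\Lambda(b(s)-\zeta)-\tfrac14\epsilon.\tag{5}$$

**Step 2: the output policy.** Start the output policy at $(s,j)$, and suppose that its rule is defined along the resulting process. This is automatic for $j=J$. Write $V_g(s,j)$ for its true values. The rule ensures
$$C_j(s)=\mathbb E\,Q_{j'}(s),\qquad\mathbb E(\lambda_{j'}-\lambda_j)b'(s)+\lambda_jC_j(s)\le\mathbb E\,\lambda_{j'}Q_{j'}(s)+\Lambda H/J.\tag{6}$$
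Both claims are immediate when the level is kept. Otherwise $C_j(s)=b'(s)\le H$, and
$$\mathbb E\,\lambda_{j'}\big(b'(s)-Q_{j'}(s)\big)=\mathbb E(\lambda_{j'}-\lambda_{k-1})\big(b'(s)-Q_{j'}(s)\big)\le\Lambda H/J.$$

By the first part of (6), $C$ satisfies the Bellman equation of this policy for the cost $c$, up to the error $e_t^C$. Lemma 4 applies with $z_t=c(s_t,a_t)$, and summing gives
$$|V_c(s,j)-C_j(s)|\le\Delta.\tag{7}$$

Next, $W_j(s)\le G_{j'}(s)+(\lambda_{j'}-\lambda_j)b'(s)$ for every $j'\ge j$. Thus Lemma 4 applies to $W$ with $z_t=g_{j_t}(s_t,a_t)+\nu_tb'(s_t)$, whose discounted sum is at most $B+2\Lambda H\le3B$. Combining the same inequality with (6), and writing $a=\pi_{j'}(s)$ and $s'$ for the next state,
$$(W_j+\lambda_jC_j)(s)\le\mathbb E\big[r(s,a)+\Lambda+e^W+\Lambda e^C+\gamma(W_{j'}+\lambda_{j'}C_{j'})(s')\big]+\Lambda H/J.$$
Summing, and using (4) and $\Lambda H^2/J\le\epsilon/4$, we obtain
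$$W_j(s)+\lambda_jC_j(s)\le\Lambda H+V_r(s,j)+\tfrac58\epsilon.\tag{8}$$

**Step 3: conclusion.** At $j=J$, (5) and (8) give
$$Q_J(s)\le b(s)-\zeta+2H/\Lambda=b(s)-\zeta/2\le b'(s).$$
Hence the rule is defined everywhere, and $C_j\le b'$ for all $j$. By (7), $V_c(s,j)\le b(s)$ for every state and level, so the output is feasible. At $j=0$, (5) and (8) give $V_r(s,0)\ge V_r^{\pi^*}(s)-\epsilon$. ∎

## B Proof of Theorem 2

Take $q=\epsilon/(42H^2)$ and $\Delta$ from (3). Then $\Delta=\Theta(\Delta_\epsilon)$ and $\Delta\le\epsilon/84$. Apply Lemma 6 with $\eta=\Delta/4$. The policy of Lemma 3 has empirical margin at least $\Delta/2$. The output therefore exists, has true margin $0$, and has true reward at least $V^*-\epsilon/2-3\Delta/4\ge V^*-\epsilon$. ∎

### Proof of Lemma 3

Put $\zeta'=\zeta-\Delta>0$, $\kappa'=\kappa+\Delta$ and $\theta=\zeta'-\kappa'(H_d-1)$. From (3) and $qH\le1-\gamma$,
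$$(1-\gamma^d)\Delta=\tfrac14\zeta q(1-\chi+qH_d),\qquad\theta=(1-\chi)\zeta-H_d\Delta\ge\tfrac34(1-\chi)\zeta-\tfrac14(1-\gamma)\zeta qH_d.\tag{9}$$

**Step 1: the switching rule.** The policy follows $\pi^*$. At history $h$, with probability $p(h)$, it switches permanently to a fresh run of $\pi^\circ$. Let $L_i(h)$ be its $i$th cost value, given no earlier switch, minus $V_{c_i}^{\pi^*}(h)$. Let $x_i(h)=b_i(s_h)-V_{c_i}^{\pi^*}(h)\ge0$. We need $L_i+\Delta\le x_i$.

Fix $T$. We define $p(h)$ and a vector $y(h)\in\mathbb R_+^d$ backwards in time, maintaining $L_i+\Delta\le y_i$. From time $T$ on, set $p=0$ and $y=\Delta\mathbf 1$. At an earlier history, let $h'$ be the random next history under $\pi^*$, and put
$$u=\gamma\,\mathbb E\,y(h')+(1-\gamma)\Delta\mathbf 1.$$
If $u\le x$, set $p=0$ and $y=u$. Otherwise let $j$ maximize $u_i-x_i$, put $w=u_j-x_j\in(0,u_j]$, and choose $p$ so that $(1-p)w=p\zeta'$. Set
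$$y_j=u_j-w,\qquad y_i=(1-p)u_i+p\kappa'\quad(i\ne j).$$
Switching changes the $i$th cost by at most $\min\{\kappa,x_i-\zeta\}$. Hence
$$L_i+\Delta\le(1-p)u_i+p\min\{\kappa',x_i-\zeta'\}.$$
Since $u_i\le x_i+w$, this is at most $x_i$ for every $i$. It is also at most $y_i$, where for $i=j$ we use $y_j=x_j$. So the margin holds before time $T$.

**Step 2: two inequalities for a potential.** Define
$$\Phi(y)=\max_{(i_0,\dots,i_{d-1})}\ \sum_{k=0}^{d-1}\gamma^ky_{i_k},$$
where the maximum is over orderings of the coordinates. It is attained by a decreasing ordering. The function $\Phi$ is monotone, convex and positively homogeneous. With $\psi=\gamma\Phi(y)$,
$$\Phi(u)\le\mathbb E\,\psi(h')+(1-\gamma^d)\Delta.\tag{10}$$
We claim that
$$\psi\le\gamma\Phi(u)+p\big((1-\gamma^d)\zeta'-\theta\big),\tag{11}$$
$$\psi\le\big(1-\min\{p,1-\gamma\}\big)\Phi(u)-p\theta.\tag{12}$$
Both are clear if $p=0$, so let $p>0$.

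For (11), we have $y_j\le u_j-p\zeta'$ and $y_i\le u_i+p\kappa'$. In any ordering, coordinate $j$ has weight at least $\gamma^{d-1}$, and the others have total weight at most $(H_d-1)/\gamma$. Thus $\psi\le\gamma\Phi(u)+p(\kappa'(H_d-1)-\gamma^d\zeta')$, which is (11).

For (12), define $\bar y_j=0$ and $\bar y_i=u_i+(\kappa'/\zeta')u_j$ for $i\ne j$. Some maximizing ordering for $\bar y$ puts $j$ last. Move $j$ to the front and use the resulting ordering for $u$. This gives
$$\gamma\Phi(\bar y)\le\Phi(u)-u_j+(H_d-1)\frac{\kappa'}{\zeta'}u_j=\Phi(u)-\frac{\theta u_j}{\zeta'}.$$
With $\vartheta=w/u_j$, we have $y\le(1-\vartheta)u+\vartheta(1-p)\bar y$ coordinatewise. Since $\vartheta(1-p)u_j=p\zeta'$,
$$\psi\le\big((1-\vartheta)\gamma+\vartheta(1-p)\big)\Phi(u)-p\theta,$$
which implies (12).

**Step 3: the potential stays bounded.** Let $\bar\Phi=H_d(\Delta+2\zeta q)$. We show by backward induction that
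$$\psi\le\bar\Phi-(1-\gamma^d)\Delta.\tag{13}$$
This holds when $y=\Delta\mathbf 1$. For the induction step, (10) gives $\Phi(u)\le\bar\Phi$.

If $p\le q$, use (11) and the bound $-\theta\le(1-\gamma^d)\zeta$ from (9):
$$\psi\le\gamma\bar\Phi+2(1-\gamma^d)\zeta q=\bar\Phi-(1-\gamma^d)\Delta.$$
If $p>q$, then $m=\min\{p,1-\gamma\}$ is at least both $q$ and $(1-\gamma)p$. By (12) and (9),
$$\bar\Phi-\psi\ge2m\zeta qH_d+\tfrac34(1-\chi)\zeta q-\tfrac14m\zeta qH_d\ge(1-\gamma^d)\Delta.$$

**Step 4: the reward loss.** Let $\mu(h)=p+(1-p)\gamma\,\mathbb E\mu(h')$ be the discounted probability of switching. The reward loss is at most $H\mu$, so it suffices to show $\mu\le21qH$.

*Case 1: $1-\chi\ge(1-\gamma^d)/4$.* Here $qH_d\le4qH(1-\chi)$. Using $q\le1/4$, (9) gives $\theta\ge(1-\chi)\zeta/2$ and $H_d\Delta\le\frac54\zeta qH(1-\chi)$. By (10) and (12),
$$\theta p(h)\le(1-\gamma^d)\Delta+\mathbb E\psi(h')-\psi(h).$$
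Sum along $\pi^*$ with weights $\gamma^t$. Because $0\le\psi\le\bar\Phi$, the $\psi$ terms contribute at most $\bar\Phi$. Therefore
$$\mu\le\mathbb E\sum_t\gamma^tp(h_t)\le\frac{H_d\Delta+\bar\Phi}\theta\le21qH.$$

*Case 2: $1-\chi<(1-\gamma^d)/4$.* Here $d\ge2$ and $\Delta\le\zeta q/2$. Let $\bar\gamma=(H_d-1)/(d-1)$, which is at most $H_d/d$. Since $\gamma^k+\gamma^{d-k}\le1+\gamma^d$, we have $\bar\gamma\le(1+\gamma^d)/2$, and so $\chi-\bar\gamma\ge(1-\gamma^d)/4$.

When $p>0$, we have $y_j\ge(1-p)y_j=(1-p)u_j-p\zeta'$. Thus, at every history,
$$\sum_iy_i\ge p\big((d-1)\kappa-\zeta\big)+(1-p)\gamma\,\mathbb E\sum_iy_i(h').$$
Backward induction gives $\sum_iy_i\ge((d-1)\kappa-\zeta)\mu$. Averaging over orderings shows that $\Phi(y)\ge(H_d/d)\sum_iy_i$. Hence
$$\tfrac14(1-\gamma^d)\zeta\mu\le(\chi-\bar\gamma)\zeta\mu\le\bar\gamma\sum_iy_i\le\Phi(y)\le2\bar\Phi\le5\zeta qH_d,$$
and $\mu\le20qH$.

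**Step 5: removing $T$.** There are countably many histories, so the switching probabilities converge pointwise along a subsequence $T\to\infty$. By discounting, all values converge too. The limit policy has margin $\Delta$ before switching, margin $\zeta$ afterwards, and reward loss at most $21qH^2$. ∎

## C Concentration Proofs

**Proof of Lemma 4.** Write $\sigma_t=\sigma_{s_t,a_t}(f_t)$, $m_t=\mathbb E[Y_{t+1}|\mathcal F_t]$ and $\mathbb E\sum_t\gamma^te_t=xB$. The law of total variance gives $\mathbb E\sigma_t^2\le\mathbb E[Y_{t+1}^2-m_t^2]$. Shifting the index,
$$\sum_t\gamma^{t+1}\mathbb E\sigma_t^2\le\sum_t\gamma^t\,\mathbb E[Y_t^2-\gamma^2m_t^2]\le2B\sum_t\gamma^t\,\mathbb E(Y_t-\gamma m_t)_+\le2B^2(3+x).$$
By Cauchy–Schwarz, $x\le\alpha\sqrt H(\sqrt{6+2x}+1)$. Since $\alpha\sqrt H\le1$, this forces $x\le5$. Substituting back gives $x\le5\alpha\sqrt H$. ∎

**Proof of Lemma 5.** Scale so that $B=1$, and extend $F$ to all real arrays by clipping its input to $[0,1]$. Put
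$$\alpha'=\alpha/9,\quad K=\lceil\log_2(1/\alpha')\rceil+1,\quad T=\lceil H\log(4\sqrt H)\rceil,\quad L=\log\frac{4KSA(J+1)}\delta.$$
Starting from $X=0$, run $K$ epochs. An epoch maps $X^0$ to $X^T$ by
$$W^t=F(X^t),\qquad X^1=\hat P^0W^0,\qquad X^{t+1}=X^t+\hat P^t(W^t-W^{t-1})\quad(1\le t<T).$$
The empirical kernel $\hat P^0$ uses $\lceil2L/\alpha'^2\rceil$ fresh samples per pair, and every other $\hat P^t$ uses $\lceil32H^2L\rceil$. Since $H^3\le\alpha^{-2}$, the total is as claimed.

Let $D=\|X^1-X^0\|_\infty$. By induction, $\|W^t-W^{t-1}\|_\infty\le\gamma^tD$. Moreover,
$$X^T-PW^T=(\hat P^0-P)W^0+\sum_{t=1}^{T-1}(\hat P^t-P)(W^t-W^{t-1})-P(W^T-W^{T-1}).$$
With probability $1-\delta$, the following bounds hold in all entries and all epochs.

- By Bernstein's inequality, the first term has magnitude at most $\alpha'(\sigma(W^0)+H^{-1/2})\le2\alpha'$.
- By the Azuma–Hoeffding inequality, the sum has magnitude at most $D/(4\sqrt H)$.
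- The last term has magnitude at most $\gamma^TD\le D/(4\sqrt H)$.

If $a=\|X^0-PW^0\|_\infty$, then $D\le a+2\alpha'$, so the epoch replaces $a$ by at most $a/2+3\alpha'$. Initially $a\le1$. Thus $a\le7\alpha'$ before the last epoch, in which $D\le\alpha$ and $\|W^T-W^0\|_\infty\le H\alpha\le H^{-1/2}$. The final error is at most
$$\alpha'\big(\sigma(W^T)+2H^{-1/2}\big)+\frac{\alpha}{2\sqrt H}\le\alpha\big(\sigma(W^T)+H^{-1/2}\big).$$
Clipping $X^T$ leaves $W^T$ unchanged and cannot increase this error. ∎

**Proof of Lemma 6.** Put $\alpha=\eta/(5H^{3/2})$, $L=\log(2\Gamma SA/\delta)$ and $N=\lceil2\Gamma L/\alpha^2\rceil$. By Bernstein's inequality, with probability $1-\delta$, every nonzero entry of $P$ satisfies $|\hat P-P|\le\sqrt{2PL/N}+2L/(3N)$. For any $f:\mathcal S\to[0,H]$, centering $f$ and applying Cauchy–Schwarz gives
$$|(\hat P_{s,a}-P_{s,a})f|\le\sqrt{\frac{2\Gamma L}N}\,\sigma_{s,a}(f)+\frac{2\Gamma LH}{3N}\le\alpha\big(\sigma_{s,a}(f)+\sqrt H\big).$$
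Run $\pi$ from $h$ in the true model, with $Y_t=\hat V_g^\pi(h_t)$ and $f_t=\hat V_g^\pi(h_t,a_t,\cdot)$. Then $Y_t$ satisfies the true Bellman equation up to $\mathbb E[e_t|\mathcal F_t]$. Lemma 4, with $B=H$ and $z_t=g(s_t,a_t)$, bounds the total error by $5\alpha H^{3/2}=\eta$. ∎

## D Proof of Theorem 7

**Hard instance.** Let $n=\lfloor S/(2d)\rfloor-1$, so that $nd\ge S/6$. Index the constraints by $\mathbb Z_d$. A *cell* is a pair $x=(m,i)\in[n]\times\mathbb Z_d$, and it contains two states $(x,w)$ with $w\in\{0,1\}$. Each cell has $A-1$ *continuing* actions, one of which is an unknown best action $a_x^*$. The initial state is $(x,0)$ with $x$ uniform. Fix $0\le\xi\le1/(2H)$.

A continuing action at $((m,i),w)$ has reward $1$, and each of its costs is $1/4+w/2$. It leads to cell $(m,i+1)$. Under the best action, $w$ flips with probability $1/H$. Under any other continuing action, the probability that the next $w$ equals $1$ is larger by $\xi$.

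Always playing best actions gives cost values $v_w\in[H/4,3H/4]$, with $v_1-v_0=H/(2+4\gamma)$. A wrong continuing action therefore has excess cost
$$\beta=\gamma\xi(v_1-v_0)\ge\xi H/8.$$

The remaining action *exits* to an absorbing state indexed by $(i,w)$. From the exit step on, the reward is $0$ and the costs are constant. They are chosen so that their discounted totals are $v_w-\zeta$ for constraint $i$ and $v_w+\kappa$ for the others. Set $b_i((m,i),w)=v_w$, and set all other budgets to $2H$. Unused states are absorbing.

Exiting at once has margin $\zeta$. Playing best actions forever is feasible and earns $V^*=H$. So every such instance lies in $\mathfrak M(\zeta,\kappa,2)$. The rewards, costs and budgets depend on neither $a^*$ nor $\xi$.

**Implications of feasibility.** Fix a feasible $\epsilon$-optimal policy, and let $\tau$ be its exit time. Let $f_t$ be the probability that it plays a wrong continuing action at time $t$. Put
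$$\mu_t=\sum_{k\ge0}\gamma^k\Pr[\tau=t+k].$$
Its reward is $H(1-\mu_0)$, and $\Pr[\tau=t]=\mu_t-\gamma\mu_{t+1}$. Hence, for every $T$,
$$\mu_0\le\epsilon/H,\qquad\mu_t\ge\gamma\mu_{t+1},\qquad\Pr[\tau<T]\le\mu_0+(1-\gamma)\sum_{t<T}\mu_t.\tag{14}$$

Expand the binding cost at time $t$ in Bellman residuals of $v$, and sum over histories with $\tau\ge t$, weighted by their probabilities. An exit $k$ steps later contributes $-\zeta$ if $d$ divides $k$, and $\kappa$ otherwise. Feasibility gives
$$\beta\sum_{k\ge0}\gamma^kf_{t+k}+\kappa\mu_t\le(\kappa+\zeta)\sum_{k\ge0,\ d\mid k}\gamma^k\Pr[\tau=t+k].$$
Add these inequalities for the times $t,\dots,t+d-1$, with weights $1,\dots,\gamma^{d-1}$. The right sides sum to $(\kappa+\zeta)\mu_t$. With $\eta_k=\kappa\gamma^k/\zeta$ and $F_t=\sum_{k\ge0}\min\{k+1,d\}\gamma^kf_{t+k}$, we get
$$\mu_t\ge\frac\beta\zeta F_t+\sum_{k=1}^{d-1}\eta_k\mu_{t+k}.\tag{15}$$

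Define
$$\bar\eta_k=\sum_{l=k+1}^{d-1}\eta_l=\eta_k(H_{d-k}-1),\qquad I_t=\sum_{k=0}^{d-2}\bar\eta_k\mu_{t+k}.$$
Since $\bar\eta_0=\chi$, (15) gives $I_0\le(\chi+H_d-1)\mu_0$ and
$$I_t-I_{t+1}=\chi\mu_t-\sum_{k=1}^{d-1}\eta_k\mu_{t+k}\ge(\chi-1)\mu_t+\frac\beta\zeta F_t.$$
Therefore, for every $T$,
$$I_T+\frac\beta\zeta\sum_{t<T}F_t\le(\chi+H_d-1)\mu_0+(1-\chi)\sum_{t<T}\mu_t.\tag{16}$$

**Near-optimal policies play best actions.** Let $\ell=\lceil H\rceil$, so that $\gamma^\ell\ge1/8$. Let $\bar f$ be the average of $f_t$ over $\ell\le t<T$. In each case we choose $T$, independently of the policy and of $a^*$, so that
$$\Pr[\tau<T]\le1/32,\qquad\bar f\le1/32.\tag{17}$$

*Case $\chi>1$.* By (16), $\sum_t\mu_t\le(1+H_d/(\chi-1))\mu_0$. Then (14) gives
$$\Pr[\tau<\infty]\le\Big(2+\frac1{\chi-1}\Big)\frac\epsilon H\le\frac1{32}.$$
Also $\sum_tf_t\le\sum_tF_t\le\zeta(\chi+H_d)/\beta$. For every $\xi>0$, (17) thus holds with some $T=O(1/\xi)$, where the constant depends only on $\gamma,d,\zeta,\kappa$.

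*Case $\chi\le1$.* Put
$$\omega=\frac{1-\chi}{H_d}+\frac\epsilon{H^2},\qquad T=\max\{2\ell,\lfloor2^{-14}/\omega\rfloor\},\qquad\xi=2^{29}\frac{\Delta_\epsilon}{H^2}.$$
Since $\Delta_\epsilon\le\epsilon/2$, we have $\xi\le1/(2H)$ when $c_0$ is small.

We claim that $\mu_t\le128\mu_0$ for $t<T$. For $t\le2\ell$, this follows from (14). Suppose $T>2\ell$. Then $(1-\chi)T\le2^{-14}H_d$, so $\chi\ge1/2$ and $d\ge2$. There are at least $H_d/2$ integers $0\le k\le\min\{\ell,(d-1)/2\}$. Each satisfies $\gamma^{-k}\bar\eta_k\ge\chi/2$ and $\mu_{t+k}\ge\gamma^{\ell-k}\mu_{t+\ell}$. Hence $I_t\ge H_d\mu_{t+\ell}/64$. If the claim holds before time $t$, then (16) gives $I_t\le2H_d\mu_0$, and so $\mu_{t+\ell}\le128\mu_0$. The claim follows by induction.

By (14) and $2\ell\le3H$, we now have $\Pr[\tau<T]\le385\epsilon/H+2^{-7}\le1/32$. For $\ell\le t<T$, the coefficient of $f_t$ in $\sum_{t'<T}F_{t'}$ is at least
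$$\sum_{k<\ell}\min\{k+1,d\}\gamma^k\ge HH_d/16.$$
Using (16), $T-\ell\ge T/2$ and $1/T\le2^{15}\omega$,
$$\bar f\le\frac{32\zeta\mu_0}{\beta H}\Big(\frac1T+128\,\frac{1-\chi}{H_d}\Big)\le\frac{2^{24}\Delta_\epsilon}{\xi H^2}=\frac1{32}.$$

**Reduction to identifying a best action.** Draw the $a_x^*$ independently and uniformly, and run a sound learner. Independently draw a uniform cell $x=(m,i)$ and a uniform time $t\in\{\ell,\dots,T-1\}$. Simulate the returned policy from $((m,i-t),0)$, and output its action at time $t$ as a guess for $a_x^*$.

The starting state has law $\rho$ and is independent of $t$. Unless the policy has exited, it is in cell $x$ at time $t$. By soundness and (17), the guess is wrong with probability at most $1/8+1/16$. The simulation adds at most $T$ queries.

Suppose that the learner makes more than $k_0$ queries at $x$ with probability at most $1/16$. Abort the whole procedure if it attempts more than $k_0+T$ queries at $x$. It still succeeds with probability at least $3/4$.

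Condition on $x$ and on the best actions of the other cells. Let $\mathbb P_a$ be the law of the procedure when $a_x^*=a$, and $\mathbb P_0$ its law when every continuing action at $x$ is wrong. These laws differ only through queries to action $a$ in cell $x$. Each such query contributes relative entropy at most $\xi^2/(\gamma(1-\gamma))\le2H\xi^2$. By the chain rule,
$$\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le2H\xi^2(k_0+T).$$
Pinsker's and Jensen's inequalities bound the success probability by
$$\frac1{A-1}+\sqrt{\frac{H\xi^2(k_0+T)}{A-1}}.$$
As $A\ge3$, it follows that
$$k_0+T\ge\frac{A-1}{16H\xi^2}.\tag{18}$$

**Proof of (a).** Suppose the learner uses at most $\bar N$ samples in expectation on every instance. Markov's inequality permits $k_0=16\bar N/(nd)$. The right side of (18) equals $2^{-62}(A-1)H^3/\Delta_\epsilon^2$. Also $H/\Delta_\epsilon\ge4/(c_0\omega)$ and $\omega\le2$, so
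$$T\le3H+1/\omega\le c_0^2H^3/\Delta_\epsilon^2.$$
For small $c_0$, this is at most half the right side of (18). Since $nd\ge S/6$, we conclude that $\bar N=\Omega(SAH^3/\Delta_\epsilon^2)$.

**Proof of (b).** The instance with $\xi=0$ is in the class, so the learner halts on it almost surely. Choose $k_0$ so that it halts within $k_0$ queries with probability at least $31/32$. The answers for $\xi=0$ and $\xi>0$ can be coupled to differ with probability at most $\xi$ per query. For $\xi\le1/(32k_0)$, the learner therefore halts within $k_0$ queries with probability at least $15/16$, for every $a^*$. Now (18) reads $k_0+O(1/\xi)\ge\Omega(1/\xi^2)$, which fails as $\xi\to0$. ∎
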